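\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cl}{\mathop{\bf cl}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\mathbf{G}}

\title{\bf Higher order gramians and undecidable $l_4$ gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gramians of a stable linear system fill, up to closure, a linear slice of the semidefinite cone. You, Gattami and Doyle derive $\mathcal H_\infty$ analysis, both forms of the KYP lemma, and small gain tests from this fact. This paper shows that these exact tests have no general counterpart for moments of any higher even order. For every even $p\ge4$, it is undecidable whether the $l_p$ gain of a finite impulse response filter is less than one, and it is also undecidable whether the gain is at most one. The filters act on complex signals with the entrywise $l_p$ norm. They have Gaussian rational coefficients and a single input, and their order and number of outputs are fixed, though large. In the same setting, the cone of gramians of order $p$ has no semidefinite representation, some valid gain bounds have no semialgebraic storage function, and robust stability against one unstructured block is undecidable. The gain can still be approximated to any accuracy.
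\end{abstract}

\section{Introduction}
Robustness analysis of linear time invariant (LTI) systems rests on exact finite dimensional tests for inequalities between signals. You, Gattami and Doyle \cite{ygd} trace these tests to one source: the closure of the set of state-input gramians is the intersection of a subspace with the semidefinite cone. The $l_2$ gain is then the value of a semidefinite program (SDP), and duality gives the strict and non-strict Kalman--Yakubovich--Popov (KYP) lemmas \cite{rantzer} and the scaled small gain tests. Much of this primal approach does not depend on the exponent two. Moments of any even order $p$ also generate a closed convex cone, and the $l_p$ gain is found by maximizing a linear function over a slice of it. One may therefore hope that a larger SDP, or some other finite test, describes this cone.

To our knowledge, the strongest known obstruction is static. Matrix $p$-norms are NP-hard to approximate for rational $p\ne1,2,\infty$ \cite{ho}. This requires growing dimension, and comparing a matrix $p$-norm with one is always decidable \cite{tarski}. Undecidability is known when the dynamics are switched \cite{bt} or piecewise affine \cite{bbkpt}. It is also known for the energy per site of translation invariant distributions on a two dimensional lattice, whose one dimensional analogue over a finite alphabet is a linear program \cite{wn}, and for the nonnegativity of families of cyclically invariant polynomials of growing degree \cite{dkn}. None of these results concerns the gain of a single LTI system.

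This paper proves that two is the only even order with a general exact test. Fix an even $p\ge4$, and consider complex finite impulse response (FIR) filters $\G$ with one input, order $10^5$, and a suitable fixed number of outputs. We show that both
\[
\|\G\|_p<1\qquad\text{and}\qquad\|\G\|_p\le1
\]
are undecidable (Theorems \ref{thm:strict} and \ref{thm:nonstrict}). For $p=2$ these are the questions answered by the two KYP lemmas of \cite{ygd}. The plant in our construction is only a delay line with a linear readout. The computation is carried out by its worst-case disturbance.

Several ingredients are borrowed. The encoding of stacks by real numbers goes back to \cite{moore}, its combination with Hooper's theorem \cite{hooper} follows \cite{bbkpt}, and the affine encoding of the Post correspondence problem follows \cite{paterson}. We turn a polynomial into a norm by the convexity argument behind Hilbert's identities \cite{hilbert}. A term that favors vectors with entries of equal modulus is also used in \cite{ho}. The main new step is Lemma \ref{lem:key}, which stores a nonlinear recurrence in one scalar signal of constant modulus, using only shift invariant quadratic equations. It comes with a linear error bound, which the non-strict problem requires.

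\subsection{Notation}
Throughout, $p=2d$ with an integer $d\ge2$. As in \cite{ygd}, signals are complex, start at time $0$, and are written in bold. We extend them by zero to negative times. The norm of a vector valued signal is given by $\|\z\|_p^p=\sum_k\sum_i|z_{k,i}|^p$, and $\|\G\|_p$ is the induced norm. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. A scalar sequence is \emph{unimodular} if $|w_k|=1$ for all $k\ge0$. A complex number is \emph{rational} if its real and imaginary parts are.

\section{Gramians of higher order}
Our system is the delay line with one input and $n$ states, $x_k=(w_{k-n},\dots,w_{k-1})$. It is stable and controllable. Its state-input pairs are the windows
\[
v_k=(w_k,w_{k+1},\dots,w_{k+n})\in\mathbb C^{n+1},\qquad k\in\mathbb Z.
\]
Define the gramian of order $p$, and the closure of the set of such gramians, by
\[
\Lambda_p(\w)=\sum_{k\in\mathbb Z}v_k^{\otimes d}\,(v_k^{\otimes d})^*,
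\qquad
\mathcal K_p=\cl\{\Lambda_p(\w):\w\in l_p\}.
\]
For $d=1$ this would be the cone described in \cite[Lemma 2]{ygd}. The gramians of two finitely supported signals add when the signals are placed far apart, so $\mathcal K_p$ is a convex cone. Note also that
\begin{equation}\label{eq:trace}
\|\w\|_p^p\le\Tr\Lambda_p(\w)\le(n+1)^d\|\w\|_p^p .
\end{equation}

A \emph{form} is a real valued polynomial $q$ on $\mathbb C^{n+1}$ that is homogeneous of degree $d$ in $v$ and of degree $d$ in $\bar v$. We can write $q(v)=(v^{\otimes d})^*Qv^{\otimes d}$, where $Q$ is Hermitian and depends linearly on $q$. Thus the linear functions of the gramian are
\[
J_q(\w):=\sum_{k\in\mathbb Z}q(v_k)=\Tr\big(Q\Lambda_p(\w)\big).
\]
If $\w$ is unimodular and $\w^N$ keeps only its first $N$ samples, then
\begin{equation}\label{eq:trunc}
\|\w^N\|_p^p=N,\qquad J_q(\w^N)=\sum_{k=0}^{N-n-1}q(v_k)+O(1)\quad(N\to\infty),
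\end{equation}
because only $2n$ windows straddle the two ends.

We will show that $J_q$ can express the following nonlinear dynamics. A \emph{recurrence of size $M$} is a finite list $\varphi$ of real polynomials of degree at most two in $(\xi,\xi')\in\mathbb R^M\times\mathbb R^M$. An \emph{orbit} is an infinite sequence $\xi(0),\xi(1),\dots$ in $[0,1]^M$ with $\varphi(\xi(t),\xi(t+1))=0$ for all $t$. The recurrence has an \emph{error bound} with constant $C_0$ if every sequence in $[0,1]^M$, orbit or not, satisfies
\begin{equation}\label{eq:eb}
\xi_1(0)\le C_0\sum_{t=0}^\infty2^{-t}\,\|\varphi(\xi(t),\xi(t+1))\| .
\end{equation}

The next two lemmas are the basis of the paper. Their proofs are in the appendix, which also recalls the two undecidable problems used in Lemma \ref{lem:sim}.

\begin{lemma}\label{lem:sim}
\begin{enumerate}[(a)]
\item From a Turing machine one can compute a recurrence of size $25$, with rational coefficients, that has an orbit if and only if the machine is immortal.
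\item From an instance of the Post correspondence problem with seven pairs one can compute a recurrence of size $12$, with rational coefficients, such that the following holds. If the instance is solvable, there is a periodic orbit with $\xi_1(0)>0$. If it is not, the recurrence has an error bound. The number of polynomials, their coefficients, and $C_0$ are bounded independently of the instance.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:key}
Let $n\ge10^5$. To each recurrence $\varphi$ of size at most $25$ one can attach pointwise nonnegative forms $q^0,q^+,q^-$, whose coefficients are explicit polynomials over $\mathbb Q$ in those of $\varphi$, with the following properties.
\begin{enumerate}[(i)]
\item If $\varphi$ has an orbit, there is a unimodular sequence with $q^0(v_k)=q^+(v_k)=0$ for all $k\ge0$. If the orbit is periodic and $\xi_1(0)>0$, this sequence also satisfies $\sum_{k\ge0}q^-(v_k)=\infty$.
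\item If $\varphi$ has no orbit, there is $c>0$ with $J_{q^0}(\w)\ge c\|\w\|_p^p$ for all $\w\in l_p$.
\item If $\varphi$ has an error bound, then $J_{q^-}(\w)\le KJ_{q^+}(\w)$ for all $\w\in l_p$. The constant $K$ depends only on $p$ and on upper bounds for $C_0$, the number of polynomials in $\varphi$, and the moduli of their coefficients.
\end{enumerate}
\end{lemma}

A very small recurrence already has a geometric consequence.

\begin{example}\label{ex:clock}
For $\delta>0$, consider the recurrence in $\xi=(\tau,s)$ given by
\[
s(\tau'-\tau-\delta)=0,\qquad(1-s)(1-\tau)=0,\qquad(1-s)\tau'=0.
\]
Each step either adds $\delta$ to $\tau$ or resets $\tau$ from $1$ to $0$. An orbit must reset infinitely often, so an orbit exists if and only if $1/\delta$ is an integer.
\end{example}

\begin{proposition}\label{prop:cone}
For $n\ge10^5$ and even $p\ge4$, the cone $\mathcal K_p$ is not semialgebraic. In particular it is not a projection of the feasible set of any SDP.
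\end{proposition}
\begin{proof}
Let $Q_\delta$ be the matrix of the form $q^0$ for Example \ref{ex:clock}. It is polynomial in $\delta$. Consider the set of $\delta>0$ for which some $V\in\mathcal K_p$ has $\Tr V=1$ and $\Tr(Q_\delta V)=0$. If there is an orbit, then by Lemma \ref{lem:key}(i), \eqref{eq:trace} and \eqref{eq:trunc}, any limit point of $\Lambda_p(\w^N)/\Tr\Lambda_p(\w^N)$ is such a $V$. If there is no orbit, Lemma \ref{lem:key}(ii) and \eqref{eq:trace} exclude such a $V$. The set is therefore $\{1,\frac12,\frac13,\dots\}$, which is not semialgebraic. It would be semialgebraic if $\mathcal K_p$ were.
\end{proof}

\section{$l_p$ analysis and the KYP lemma}
\subsection{$l_p$ analysis}
A matrix $H\in\mathbb C^{r\times(n+1)}$ defines an FIR filter $\G$ with one input and $r$ outputs by $z_k=Hv_{k-n}$. Both $\|\G\w\|_p^p=\sum_k\|Hv_k\|_p^p$ and $\|\w\|_p^p$ are linear in $\Lambda_p(\w)$. Hence $\|\G\|_p^p$ is the maximum of a linear function over a slice of $\mathcal K_p$, as in the primal $\mathcal H_\infty$ analysis of \cite{ygd}.

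The form $\|Hv\|_p^p$ is convex, while those of Lemma \ref{lem:key} need not be. To pass from one kind to the other, let
\[
\Phi(v)=\frac{\|v\|_p^p}{n+1}-\left(\frac{\|v\|^2}{n+1}\right)^d .
\]
Jensen's inequality gives $\Phi\ge0$, and $\Phi(v)=0$ when all entries of $v$ have the same modulus.

\begin{proposition}\label{prop:real}
For each $n$ and $p$ there is an integer $r=r(n,p)$ with the following property. From a form $q$ with rational coefficients one can compute a rational $\varepsilon>0$ and a rational $H\in\mathbb C^{r\times(n+1)}$ such that
\begin{equation}\label{eq:identity}
\|\w\|_p^p-\|\G\w\|_p^p=J_\Phi(\w)+\varepsilon J_q(\w)\qquad\text{for all }\w\in l_p .
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal F$ be the real vector space of forms, and let $\mathcal P$ be the convex cone generated by the forms $|g^*v|^p$ with $g$ rational. We claim that $\|v\|^p$ is an interior point of $\mathcal P$. Otherwise there is a linear functional $L\ne0$ with $L\ge0$ on $\mathcal P$ and $L(\|v\|^p)\le0$. The polynomial $g\mapsto L(|g^*v|^p)$ is nonnegative by density. Its mean over the unit sphere is a positive multiple of $L(\|v\|^p)$, by unitary invariance. Hence it vanishes identically. Its coefficients are nonzero multiples of the values of the complexification of $L$ on the monomials, so $L=0$, a contradiction.

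For small rational $\varepsilon>0$, the form $(\|v\|^2/(n+1))^d-\varepsilon q(v)$ therefore lies in $\mathcal P$. By Carath\'eodory's theorem it equals $\sum_jc_j|g_j^*v|^p$, with $c_j\ge0$ and at most $\dim\mathcal F$ linearly independent generators. The $c_j$ are the unique solution of a rational linear system, so they are rational. By the Hilbert--Waring theorem \cite{hilbert}, there is $W_p$ such that every nonnegative integer is a sum of $W_p$ $p$th powers of integers. Writing $a/b=ab^{p-1}/b^p$, each $c_j$ is a sum of $W_p$ $p$th powers of real rationals. With $r=W_p\dim\mathcal F$ we obtain a rational $H$ satisfying
\[
\|Hv\|_p^p=\left(\frac{\|v\|^2}{n+1}\right)^d-\varepsilon q(v).
\]
Since such a pair $(\varepsilon,H)$ exists, it can be found by enumeration. Summing over the windows and using $\sum_k\|v_k\|_p^p=(n+1)\|\w\|_p^p$ gives \eqref{eq:identity}.
\end{proof}

\subsection{The strict and non-strict inequalities}
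From now on fix an even $p\ge4$, an order $n\ge10^5$, and $r=r(n,p)$. A \emph{rational filter} is one given by a rational $H\in\mathbb C^{r\times(n+1)}$. Only the entries of $H$ are inputs to the decision problems.

\begin{theorem}[Strict inequality]\label{thm:strict}
It is undecidable whether a rational filter satisfies $\|\G\|_p<1$. This remains true under the promise that $\|\G\|_p\le1$.
\end{theorem}
\begin{proof}
Given a Turing machine, take the recurrence of Lemma \ref{lem:sim}(a), and apply Proposition \ref{prop:real} to its form $q^0$. The right side of \eqref{eq:identity} is nonnegative, so $\|\G\|_p\le1$. If the machine is not immortal, Lemma \ref{lem:key}(ii) gives $\|\G\|_p^p\le1-\varepsilon c$. If it is immortal, truncate the sequence of Lemma \ref{lem:key}(i). By \eqref{eq:trunc}, $J_\Phi(\w^N)$ and $J_{q^0}(\w^N)$ stay bounded while $\|\w^N\|_p^p=N$. Hence $\|\G\|_p=1$. Immortality is undecidable by Theorem \ref{thm:hooper}.
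\end{proof}

\begin{theorem}[Non-strict inequality]\label{thm:nonstrict}
It is undecidable whether a rational filter satisfies $\|\G\|_p\le1$.
\end{theorem}
\begin{proof}
The bounds in Lemma \ref{lem:sim}(b) are uniform, so one integer $K$ serves in Lemma \ref{lem:key}(iii) for all unsolvable instances. Fix this integer. Given an instance, apply Proposition \ref{prop:real} to $q=Kq^+-q^-$. If the instance is unsolvable, then $J_q\ge0$, and \eqref{eq:identity} gives $\|\G\|_p\le1$. If it is solvable, truncate the sequence of Lemma \ref{lem:key}(i). Then $J_\Phi(\w^N)$ stays bounded and $J_q(\w^N)\to-\infty$, so $\|\G\|_p>1$. Solvability is undecidable by Theorem \ref{thm:pcp}.
\end{proof}

By duality and time reversal, the transposed filter has the same gain on $l_{p/(p-1)}$. Both theorems therefore also hold for the exponents $\frac43,\frac65,\dots$, with $r$ inputs and one output.

These theorems concern exact comparison. An elementary averaging argument shows that approximation remains possible.

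\begin{proposition}\label{prop:approx}
Let $\gamma_N$ be the induced $p$-norm of the matrix that maps $N+n$ consecutive inputs to the $N$ outputs they determine. Then
\[
\gamma_N\le\|\G\|_p\le(1+n/N)^{1/p}\gamma_N .
\]
In particular, the gain of a rational filter can be computed to any prescribed accuracy.
\end{proposition}
\begin{proof}
The first inequality follows by extending the inputs by zero. For the second, sum the inequality defining $\gamma_N$ over all positions of the block, which gives $N\|\G\w\|_p^p\le(N+n)\gamma_N^p\|\w\|_p^p$. Finally, $\gamma_N$ can be compared with any rational number, because the first order theory of the reals is decidable \cite{tarski}.
\end{proof}

For $p=2$, a valid gain bound for this system is always certified by a quadratic storage function. In order $p$, call $S:\mathbb C^n\to\mathbb R$ a \emph{storage function} if
\[
S(x_{k+1})-S(x_k)\le|w_k|^p-\|z_k\|_p^p
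\]
for every state $x_k$ and input $w_k$.

\begin{corollary}\label{cor:cert}
\begin{enumerate}[(i)]
\item No algorithm halts on exactly those rational filters that satisfy $\|\G\|_p\le1$. Thus no sound, computably generated hierarchy of rational SDPs certifies all of them.
\item Some rational filter with $\|\G\|_p\le1$ has no semialgebraic storage function.
\item Among rational filters with $\|\G\|_p>1$, the length of the shortest disturbance with $\|\G\w\|_p>\|\w\|_p$ is not bounded by any computable function of the bit size of $H$.
\item Among rational filters with $\|\G\|_p<1$, the same is true of $1/(1-\|\G\|_p)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition \ref{prop:approx}, a search for $\gamma_N>1$ halts exactly when $\|\G\|_p>1$. Running it alongside an algorithm as in (i) would contradict Theorem \ref{thm:nonstrict}. Feasibility of a rational SDP is decidable, which gives the rest of (i).

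Any storage function implies $\|\G\|_p\le1$, because finitely supported inputs return the state to zero. The existence of a storage function whose graph is described by a given number of polynomials of given degree, with arbitrary real coefficients, is a first order sentence over the reals. If (ii) were false, testing these sentences in turn would contradict (i).

The existence of a violating disturbance of given length is also a first order sentence, so a computable bound in (iii) would contradict Theorem \ref{thm:nonstrict}. A computable bound in (iv), combined with Proposition \ref{prop:approx}, would contradict Theorem \ref{thm:strict}.
\end{proof}

\section{Robust stability analysis}
The simplest uncertainty in \cite{ygd} is one full time varying block. In $l_p$, call $\G$ \emph{robustly stable} if $\mathbf I-\Delta\G$ has a bounded inverse for every causal linear operator $\Delta$ with $\|\Delta\|_p\le1$. The small gain condition is still exact. This is a standard fact (see \cite{shamma,yd}), and we include the short proof for FIR filters.

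\begin{proposition}\label{prop:sg}
$\G$ is robustly stable if and only if $\|\G\|_p<1$.
\end{proposition}
\begin{proof}
Sufficiency follows from the Neumann series. Suppose $\|\G\|_p\ge1$. For $j\ge1$, choose a finitely supported $\w^{(j)}$ of unit norm such that $\z^{(j)}=\G\w^{(j)}$ has norm at least $1-2^{-j}$. Shift these signals so that $\w^{(j+1)}$ starts after $\w^{(j)}$ and $\z^{(j)}$ have ended. Let $\psi_j$ be a functional of norm at most one, carried by the support of $\z^{(j)}$, with $\psi_j(\z^{(j)})=1-2^{-j}$. Then $\Delta\z=\sum_j\psi_j(\z)\w^{(j+1)}$ is causal, and it has norm at most one because the supports are disjoint. The signal $\sum_{j\le N}\w^{(j)}$ has norm $N^{1/p}$, while its image under $\mathbf I-\Delta\G$ telescopes to a signal of norm at most $3$.
\end{proof}

Together with Theorem \ref{thm:strict}, this gives the following.

\begin{corollary}
Robust stability of a rational filter in $l_p$ is undecidable.
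\end{corollary}

\section{Conclusion}
The primal formulation of robustness analysis extends to moments of every even order, but its finite description does not. From order four on, the gramians of a sufficiently long delay line encode arbitrary computations, and neither gain inequality can be decided.

We have not tried to minimize the order $10^5$ or the number of outputs. The proof uses complex signals, many outputs, and the fact that $|z|^p$ is a polynomial. It does not settle the problem for real filters with the entrywise norm, for filters with one input and one output, or for exponents other than the even integers and their conjugates.

\section{Appendix: Proofs of the key lemmas}
In this appendix $C$ denotes a constant whose value may change from line to line.

\subsection{Preliminaries from computability and combinatorics}
A Turing machine with one two-way infinite tape is \emph{immortal} if it runs forever from some configuration. The initial state and the whole tape are arbitrary, and the tape need not be eventually blank.

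\begin{theorem}[Hooper \cite{hooper}]\label{thm:hooper}
It is undecidable whether a Turing machine is immortal.
\end{theorem}

An instance of the Post correspondence problem is a list of pairs of words $(U_i,V_i)$ over a two letter alphabet. It is \emph{solvable} if $U_{i_1}\cdots U_{i_t}=V_{i_1}\cdots V_{i_t}$ for some $t\ge1$ and some indices $i_1,\dots,i_t$.

\begin{theorem}[Matiyasevich and S\'enizergues \cite{ms}]\label{thm:pcp}
Solvability is undecidable for instances with seven pairs.
\end{theorem}

\begin{theorem}[Singer \cite{singer}]\label{thm:singer}
For each prime $s$ there are $s+1$ residues modulo $s^2+s+1$ such that every nonzero residue is the difference of exactly one ordered pair of them.
\end{theorem}

\subsection{Technical lemmas}
\begin{proof}[Proof of Lemma \ref{lem:sim}(a)]
\emph{Stacks.} Consider two infinite binary stacks and eight instructions: push the bit $b$ on stack $i$, or pop the bit $b$ from stack $i$. A pop is allowed only if $b$ is on top. Encode the states and symbols of the machine by distinct binary blocks of a common length. Stack 1 holds the tape to the left of the head. Stack 2 holds the state, then the scanned symbol, then the tape to the right.

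Each transition becomes a nonempty word of instructions, which we call a \emph{routine}. It first pops the state and the scanned symbol from stack 2. For a right move it then pushes the written symbol on stack 1 and the new state on stack 2. For a left move there is one routine for each symbol $\sigma$: it pops $\sigma$ from stack 1, and pushes the written symbol, $\sigma$, and the new state on stack 2. If the head stays, it pushes the written symbol and the new state on stack 2.

If the machine is immortal, an infinite sequence of routines can be executed from some pair of stacks. Conversely, given such a sequence, cut the initial stacks into blocks. The top block of stack 2 is a state, and every other initial block that is ever popped is a symbol. Replacing the remaining blocks by arbitrary symbols gives a configuration from which the machine never halts.

\emph{Real registers.} Replace each stack by a number $y\in[0,1]$. Pushing $b$ becomes $y'=(y+2b)/3$, and popping $b$ becomes $y'=3y-2b$, which is allowed only if $y'\in[0,1]$. The map $(b_1,b_2,\dots)\mapsto\sum_l2b_l3^{-l}$ turns executions on stacks into executions on registers. In the other direction, define a stack $\Sigma(y)$ bit by bit. If $3y-2b\in[0,1]$ for some $b\in\{0,1\}$, necessarily unique, let $\Sigma(y)=b\,\Sigma(3y-2b)$. Otherwise let $\Sigma(y)=00\cdots$. Then $\Sigma((y+2b)/3)=b\,\Sigma(y)$ for all $y\in[0,1]$, so $\Sigma$ turns executions on registers into executions on stacks.

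\emph{A fixed number of variables.} Number the instructions $1,\dots,8$, and use the letter $9$ as a separator. Let $\Pi$ be the word that lists all routines, with a $9$ between consecutive routines and at both ends. Encode words by numbers in $[0,1)$ through $[\varnothing]=0$ and $[jU]=(2j+[U])/20$. We use five registers in $[0,1]$: the stacks $y_1,y_2$, a program register $\kappa$, a clock $\tau$, and a flag $f$. To \emph{read $j$} means
\[
\kappa'=20\kappa-2j,\qquad\tau'=\tau+1/|\Pi| .
\]
If $\kappa=[U]$, then $\kappa'\in[0,1]$ exactly when $U$ starts with $j$, and in that case $\kappa'$ encodes the rest of $U$. There are twenty moves:
\begin{center}
\begin{tabular}{lll}
move & $(f,f')$ & action\\ \hline
skip $j$, $1\le j\le9$ & $(0,0)$ & read $j$\\
start & $(0,1)$ & read $9$\\
run $j$, $1\le j\le8$ & $(1,1)$ & read $j$ and apply instruction $j$\\
stop & $(1,\frac12)$ & read $9$\\
reload & $(\frac12,0)$ & $\kappa'=[\Pi]$, $\tau'=0$
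\end{tabular}
\end{center}
A stack register keeps its value unless an instruction acts on it. Each move is a system of rational affine equations. Add variables $s_1,\dots,s_{20}$, impose $\sum_is_i=1$, and multiply the equations of move $i$ by $s_i$. This is a recurrence of size $25$, and it has an orbit if and only if an infinite sequence of moves is possible.

Every move other than reload advances the clock, so an infinite sequence of moves reloads infinitely often. Between two consecutive reloads the flag forces the pattern: skips, start, runs, stop. These moves read a prefix of $\Pi$, and the letters that are run lie between two consecutive separators. They therefore form one routine. Conversely, any routine that can be executed on the stacks can be executed in this way, with at most $|\Pi|$ reads. Hence an orbit exists if and only if the machine is immortal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}(b)]
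Take the alphabet $\{1,2\}$, and let $\langle U\rangle\in[0,1)$ be the ternary fraction with digits $U$. This encoding is injective. For $1\le i\le7$ put
\[
F_i(y)=\big(\langle U_i\rangle+3^{-|U_i|}y_1,\ \langle V_i\rangle+3^{-|V_i|}y_2\big),
\]
and put $F_0(y)=0$. These maps send $[0,1]^2$ into itself and do not increase distances. For $i\ge1$, the map $F_i$ prepends $(U_i,V_i)$ to a pair of encoded words. Let $\theta=3^{-\ell}$, where $\ell$ is the largest word length in the instance. If the instance is unsolvable, then after any $t\ge1$ of the maps $F_1,\dots,F_7$ are applied to $0$, the two coordinates are distinct multiples of $\theta^t$. They therefore differ by at least $\theta^t$.

The variables are $\xi=(g,h,y_1,y_2,s_0,\dots,s_7)$, and the equations are
\begin{gather*}
s_i^2=s_i,\qquad\sum_{i=0}^7s_i=1,\qquad y'=\sum_{i=0}^7s_iF_i(y),\qquad s_0(y_1-y_2)=0,\qquad s_0s_0'=0,\\
h=\tfrac\theta2(h'+s_0'),\qquad g=s_0h .
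\end{gather*}
All coefficients lie in $[-1,1]$. The index $0$ tests equality and resets $y$, and $h$ is a discounted count of future tests.

Suppose the instance is solvable. Select periodically the index $0$ followed by the indices of a solution in reverse order, and let $y(0)$ encode the two equal words. Put $h(t)=\sum_{l\ge1}(\theta/2)^ls_0(t+l)\in(0,1]$ and $g=s_0h$. This is a periodic orbit with $g(0)>0$.

Suppose the instance is unsolvable, and take any sequence in $[0,1]^{12}$. Write $\epsilon_t=\|\varphi(\xi(t),\xi(t+1))\|$ and $E=\sum_t2^{-t}\epsilon_t$. The constants below are absolute. Rounding $s_i(t)$ to $0$ or $1$ changes it by at most $2\epsilon_t$. If $\epsilon_t<1/17$, the rounded values sum to one. So in all cases $s(t)$ is within $C\epsilon_t$ of a standard basis vector, whose index we call $i_t$.

If $i_0\ne0$, then $g(0)\le s_0(0)+\epsilon_0\le CE$, as required. Otherwise let $T\ge1$ be the first later time with $i_T=0$, where $T=\infty$ is allowed. We have $s_0(t)\le C\epsilon_t$ for $0<t<T$. Iterating $h(t)\le\frac\theta2(h(t+1)+s_0(t+1))+\epsilon_t$ gives
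\begin{equation}\label{eq:g0}
g(0)\le h(0)+\epsilon_0\le CE+2(\theta/2)^T .
\end{equation}
If $T=\infty$ we are done. If $T=1$, the equation $s_0s_0'=0$ gives $1\le C(\epsilon_0+\epsilon_1)$. If $2\le T<\infty$, use $\|y(t+1)-F_{i_t}(y(t))\|\le C\epsilon_t$. Since the maps do not increase distances, $y(T)$ is within $C\sum_{t<T}\epsilon_t$ of $F_{i_{T-1}}\circ\cdots\circ F_{i_1}(0)$. The coordinates of this point differ by at least $\theta^{T-1}$, whereas the test at time $T$ gives $|y_1(T)-y_2(T)|\le C\epsilon_T$. Thus for every finite $T$,
\[
\theta^T\le C\sum_{t\le T}\epsilon_t\le C\,2^TE .
\]
Substituting in \eqref{eq:g0} gives $g(0)\le CE$, which is \eqref{eq:eb}.
\end{proof}

Next we express one step of a recurrence $\varphi$ of size $M$ by linear equations on a matrix of rank one. Let $m=2M+1$, and index the rows and columns of $X\in\mathbb C^{2m\times2m}$ by $0,\dots,2M,0',\dots,(2M)'$. Consider the polynomials
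\begin{equation}\label{eq:list}
\begin{gathered}
\varphi(\zeta_1,\dots,\zeta_M,\zeta_{1'},\dots,\zeta_{M'}),\qquad\zeta_{0'}-1,\qquad\zeta_{0'}^2-1,\\
\zeta_i^2+\zeta_{M+i}^2-\zeta_i,\qquad\zeta_{i'}^2+\zeta_{(M+i)'}^2-\zeta_{i'}\qquad(1\le i\le M).
\end{gathered}
\end{equation}
In each of them replace $\zeta_i\zeta_j$ by $X_{ij}$ (in either order), $\zeta_i$ by $X_{i0}$, and $1$ by $X_{00}$. Let $\mathcal L(X)$ be the vector of the resulting expressions, together with the entries of $X-X^T$ and $X-\bar X$.

For $\xi\in[0,1]^M$, let $\hat\xi=(1,\xi,\sqrt{\xi(1-\xi)})\in[0,1]^m$, with the last part taken entrywise. Then
\begin{equation}\label{eq:encode}
\varphi(\xi,\xi')=0\quad\Longrightarrow\quad\mathcal L(\zeta\zeta^T)=0\quad\text{for }\zeta=(\hat\xi,\hat\xi').
\end{equation}
For $\alpha\in\mathbb C^m$, let $\pi(\alpha)$ be the point of $[0,1]^M$ nearest to $(\alpha_1,\dots,\alpha_M)/\alpha_0$, with $\pi(\alpha)=0$ if $\alpha_0=0$. The following is a quantitative converse of \eqref{eq:encode}.

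\begin{lemma}\label{lem:decode}
Let $\alpha,\alpha',\beta,\beta'\in\mathbb C^m$, and put
\[
X=\begin{bmatrix}\alpha\\\alpha'\end{bmatrix}\begin{bmatrix}\beta\\\beta'\end{bmatrix}^*,\qquad\rho=\|\mathcal L(X)\|,\qquad\xi=\pi(\alpha),\qquad\xi'=\pi(\alpha').
\]
Then
\[
|X_{0'0'}-X_{00}|\le\rho,\qquad|X_{00}|\,\|\varphi(\xi,\xi')\|\le C\rho,\qquad|X_{10}|\le|X_{00}|\,\xi_1+C\rho .
\]
The constant depends only on $M$ and on bounds for the number of polynomials in $\varphi$ and their coefficients.
\end{lemma}
\begin{proof}
The first inequality holds because $X_{0'0'}-X_{00}$ is an entry of $\mathcal L(X)$.

Suppose that a matrix of rank at most one has $X_{00}=0$, and that all entries of $\mathcal L(X)$ that do not come from $\varphi$ vanish. Then $X$ is real and symmetric, so $X=\pm\zeta\zeta^T$ with $\zeta$ real and $\zeta_0=0$. The remaining equations give $\zeta_{0'}^2=0$, $\zeta_i^2+\zeta_{M+i}^2=0$ and $\zeta_{i'}^2+\zeta_{(M+i)'}^2=0$. Hence $X=0$. The rank one matrices of unit norm form a compact set, so homogeneity gives
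\[
\|X\|\le C(|X_{00}|+\rho)
\]
for every $X$ of rank at most one, with $C$ depending only on $M$. If $\rho\ge|X_{00}|/2$, the lemma follows from this and from the boundedness of $\varphi$ on the cube.

Otherwise let $\epsilon=\rho/|X_{00}|<1/2$ and $Y=X/X_{00}$. Then $\|Y\|\le C$, and $Y=ab^T$ with $a=(\alpha,\alpha')/\alpha_0$ and $b_0=1$. Column $0$ of $Y$ is $a$ and row $0$ is $b^T$, so the bound on $X-X^T$ gives $b=a+O(\epsilon)$. The bound on $X-\bar X$ gives $\operatorname{Im}Y=O(\epsilon)$. With $\zeta=\operatorname{Re}a$, we therefore have $a=\zeta+O(\epsilon)$, $\zeta_0=1$ and $Y=\zeta\zeta^T+O(\epsilon)$. The entries of $\mathcal L$ obtained from \eqref{eq:list} are complex linear in $X$. Hence every polynomial in \eqref{eq:list} is $O(\epsilon)$ at $\zeta$.

In particular $\zeta_i(1-\zeta_i)\ge-C\epsilon$ for $1\le i\le M$, so $\zeta_i$ is within $C\epsilon$ of $[0,1]$. The same holds for $\zeta_{i'}$. Moreover $|\alpha_0'/\alpha_0-1|=|Y_{0'0}-1|\le\epsilon<1/2$, so $\alpha_i'/\alpha_0'=\zeta_{i'}+O(\epsilon)$. It follows that $\xi_i=\zeta_i+O(\epsilon)$ and $\xi_i'=\zeta_{i'}+O(\epsilon)$. Therefore $\|\varphi(\xi,\xi')\|\le C\epsilon$ and $|a_1|\le\xi_1+C\epsilon$. Multiplying by $|X_{00}|$ completes the proof.
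\end{proof}

\subsection{Main construction}
We store an orbit in the jumps of a piecewise constant signal. The jumps are placed on a difference set. A product of two jumps with a prescribed separation then vanishes at every shift except the intended one, so the equations $\mathcal L=0$ can be imposed at all shifts at once.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Apply Theorem \ref{thm:singer} with $s=211$, and let $P=44733$ be the modulus. Since $4m\le204$, we can choose integers $1\le e_1<\dots<e_{4m}\le P$ whose differences $e_i-e_j$, $i\ne j$, are nonzero and distinct modulo $P$. It suffices to treat $n=2P<10^5$, because a form can be regarded as a form in more variables without changing $J_q$.

For a sequence $\w$, put $u_k=w_k-w_{k-1}$ and
\[
\alpha(k)=(u_{k+e_{4i+2}})_{i=0}^{m-1},\qquad
\beta(k)=(u_{k+e_{4i+4}})_{i=0}^{m-1},\qquad
X(k)=\begin{bmatrix}\alpha(k)\\\alpha(k+P)\end{bmatrix}\begin{bmatrix}\beta(k)\\\beta(k+P)\end{bmatrix}^* .
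\]
Note that $X_{0'0'}(k)=X_{00}(k+P)$. Define $\nu_k=\|v_k\|^2$, and define $R_k\ge0$ and $\mu_k$ by
\[
R_k^2=\|\mathcal L(X(k))\|^2+\sum_{i=1}^n\big(|w_{k+i}|^2-|w_k|^2\big)^2,\qquad
\mu_k=|w_k|^2-\sum_{l=0}^{P-1}X_{00}(k+l).
\]
These quantities depend only on $v_k$. The entries of $X(k)$ and $\mathcal L(X(k))$, and $\mu_k$, have degree one in $v_k$ and degree one in $\bar v_k$. Hence
\[
q^+(v_k)=\nu_k^{d-2}R_k^2,\qquad
q^-(v_k)=\nu_k^{d-2}|X_{10}(k)|^2,\qquad
q^0(v_k)=\nu_k^{d-2}\big(R_k^2+|\mu_k|^2\big)
\]
define nonnegative forms, where $\nu_k^0=1$. Their coefficients are polynomials over $\mathbb Q$ in those of $\varphi$.

\emph{Proof of (i).} Given an orbit, we construct a unimodular $\w$ with
\[
\alpha(tP)=\beta(tP)=\hat\xi(t)\qquad(t\ge0).
\]
Start from $w_0=1$, and let the signal change only at the times $tP+e_l$. The requirement prescribes a jump $c\in[0,1]$ at each time $tP+e_{2l}$, and leaves the jump at $tP+e_{2l-1}$ free. Move to the value $\mathrm i\sqrt{1-c^2/4}-c/2$ at the free time, and to $\mathrm i\sqrt{1-c^2/4}+c/2$ at the prescribed time. Both values have modulus one.

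Suppose $k\ge0$ and some entry of $X(k)$ is nonzero. Then $k+e_{4i+2}\equiv e_l$ and $k+e_{4j+4}\equiv e_{l'}$ modulo $P$, for some $i,j,l,l'$. So $e_l-e_{l'}\equiv e_{4i+2}-e_{4j+4}\not\equiv0$. This forces $l=4i+2$, and hence $P$ divides $k$. Thus $X(k)=0$ unless $k=tP$, while $X(tP)=\zeta\zeta^T$ with $\zeta=(\hat\xi(t),\hat\xi(t+1))$.

By \eqref{eq:encode}, $R_k=0$ for all $k\ge0$. Any $P$ consecutive integers contain exactly one multiple of $P$, so $\mu_k=0$ as well. Finally $q^-(v_{tP})=(n+1)^{d-2}\xi_1(t)^2$, and the sum of these terms diverges if the orbit is periodic and $\xi_1(0)>0$.

\emph{Proof of (ii).} By compactness of the cube, there is $T\ge1$ such that no finite sequence $\xi(0),\dots,\xi(T)$ in $[0,1]^M$ satisfies the recurrence. Consider $\sum_{k=0}^{TP-1}q^0(v_k)$ as a function of $(w_0,\dots,w_{TP-1+n})$, and suppose it vanishes at a nonzero point. Then $R_k=\mu_k=0$ for $0\le k<TP$. All the samples have the same modulus, so $w_0\ne0$. Since $\mu_0=0$, there is $0\le l<P$ with $X_{00}(l)\ne0$. By the first inequality of Lemma \ref{lem:decode}, $X_{00}(l+tP)=X_{00}(l)$ for $0\le t\le T$. By the second, the points $\xi(t)=\pi(\alpha(l+tP))$, $0\le t\le T$, satisfy the recurrence. This is a contradiction.

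The function is therefore positive away from zero. It is homogeneous of degree $p$, so it is at least $c|w_0|^p$ for some $c>0$. Summing over all shifts gives $TP\,J_{q^0}(\w)\ge c\|\w\|_p^p$.

\emph{Proof of (iii).} All constants in this part depend only on the quantities listed in (iii). Let $\w\in l_p$, and put $\xi(t)=\pi(\alpha(tP))$. The first inequality of Lemma \ref{lem:decode} gives $|X_{00}(0)|\le|X_{00}(tP)|+\sum_{s<t}R_{sP}$. With the second inequality and the boundedness of $\varphi$ on the cube, we get
\[
|X_{00}(0)|\,\|\varphi(\xi(t),\xi(t+1))\|\le C\sum_{s=0}^tR_{sP}.
\]
The third inequality and the error bound \eqref{eq:eb} now give
\[
|X_{10}(0)|\le|X_{00}(0)|\,\xi_1(0)+CR_0\le C\sum_{t\ge0}2^{-t}\sum_{s=0}^tR_{sP}=2C\sum_{t\ge0}2^{-t}R_{tP}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
|X_{10}(0)|^2\le C\sum_{t\ge0}2^{-t}R_{tP}^2 .
\end{equation}

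It remains to insert the weights $\nu_k^{d-2}$. The definition of $R_k$ gives
\[
R_k\le C\nu_k,\qquad\big|\nu_k-(n+1)|w_k|^2\big|\le CR_k,\qquad\big||w_{k+1}|^2-|w_k|^2\big|\le R_k .
\]
Hence $|\nu_{k+1}-\nu_k|\le C(R_k+R_{k+1})$. For a given $t$, choose $j\in\{0,\dots,tP\}$ that maximizes $R_j$. Then $\nu_0\le\nu_j+CjR_j\le C(1+t)\nu_j$, and so
\[
\nu_0^{d-2}R_{tP}^2\le C(1+t)^{d-2}\nu_j^{d-2}R_j^2\le C(1+t)^{d-2}\sum_{l=0}^{tP}q^+(v_l).
\]
Combine this with \eqref{eq:local}. The argument applies with any $k\in\mathbb Z$ as the origin of time, so
\[
q^-(v_k)\le C\sum_{t\ge0}2^{-t}(1+t)^{d-2}\sum_{l=0}^{tP}q^+(v_{k+l}).
\]
Summing over $k$ gives $J_{q^-}(\w)\le KJ_{q^+}(\w)$, with $K=C\sum_{t\ge0}2^{-t}(1+t)^{d-2}(tP+1)<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ygd} S. You, A. Gattami, and J. C. Doyle, ``Primal robustness and semidefinite cones,'' arXiv:1503.07561, 2015.

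\bibitem{rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems \& Control Letters}, vol. 28, pp. 7--10, 1996.

\bibitem{ho} J. M. Hendrickx and A. Olshevsky, ``Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, pp. 2802--2812, 2010.

\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{bt} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol. 41, pp. 135--140, 2000.

\bibitem{bbkpt} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 255, pp. 687--696, 2001.

\bibitem{wn} Z. Wang and M. Navascu\'es, ``Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems,'' \emph{Proc. R. Soc. A}, vol. 474, 2018. arXiv:1703.05640.

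\bibitem{dkn} G. De las Cuevas, A. Klingler, and T. Netzer, ``Polynomial decompositions with invariance and positivity inspired by tensors,'' arXiv:2109.06680, 2021.

\bibitem{moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, pp. 2354--2357, 1990.

\bibitem{hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol. 31, pp. 219--234, 1966.

\bibitem{paterson} M. S. Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Stud. Appl. Math.}, vol. 49, pp. 105--107, 1970.

\bibitem{hilbert} D. Hilbert, ``Beweis f\"ur die Darstellbarkeit der ganzen Zahlen durch eine feste Anzahl $n$-ter Potenzen (Waringsches Problem),'' \emph{Math. Ann.}, vol. 67, pp. 281--300, 1909.

\bibitem{shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 714--724, 1994.

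\bibitem{yd} P. M. Young and M. A. Dahleh, ``Robust $\ell_p$ stability and performance,'' \emph{Systems \& Control Letters}, vol. 26, pp. 305--312, 1995.

\bibitem{ms} Y. Matiyasevich and G. S\'enizergues, ``Decision problems for semi-Thue systems with a few rules,'' \emph{Theoret. Comput. Sci.}, vol. 330, pp. 145--169, 2005.

\bibitem{singer} J. Singer, ``A theorem in finite projective geometry and some applications to number theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 43, pp. 377--385, 1938.
\end{thebibliography}

\end{document}
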